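# Regularized matching pursuit on the overparametrized LASSO: a cubic phase between two linear regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized matching pursuit is a greedy method for the LASSO. With more features $d$ than samples $n$, its known guarantee after $k$ iterations is of order $1/(\lambda^2k)$, whereas experiments show several phases governed by the penalty $\lambda$. We prove this transition for Gaussian designs, with no sparsity assumption and with up to exponentially many features. After a first linear phase, the optimality gap is $O(n^2/(\lambda^2k^3))$, and it finally contracts by a factor $1-c\lambda^2/\log(ed/n)$ per iteration. For the worst starting point, both rates are sharp up to constants. We also follow the final rate across the threshold $d=n$.

## 1 Introduction

The LASSO fits a linear model with design $P\in\mathbb R^{n\times d}$ to labels $y\in\mathbb R^n$ by solving

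$$\min_{\alpha\in\mathbb R^d}\ \{G(\alpha)\triangleq F(\alpha)+\lambda\|\alpha\|_1\},\qquad F(\alpha)=\frac1{2n}\|P\alpha-y\|_2^2 .\tag{1}$$

The function $F$ is smooth for the $\ell_1$-norm, with parameter $L=\max_j\|P_{:,j}\|_2^2/n$. Minimizing the resulting upper bound gives the iteration

$$\alpha_{k+1}\in\arg\min_{\alpha}\ \langle\nabla F(\alpha_k),\alpha-\alpha_k\rangle+\frac L2\|\alpha-\alpha_k\|_1^2+\lambda\|\alpha\|_1 .\tag{2}$$

Moucer, Taylor and Bach (2024) showed that this step can be taken by adding at most one atom, and named it regularized matching pursuit (RMP).

Their guarantee on the gap $\Delta_k=G(\alpha_k)-G_\star$ is linear when $d\le n$. When $d>n$, it is $2L\mathcal R_{\alpha_0}^2/(k+1)$, where the radius $\mathcal R_{\alpha_0}$ of the initial sublevel set grows like $1/\lambda$. Their experiments show much more structure. A linear phase is followed by a slow phase and then by a second linear phase. The number of iterations $k(\epsilon)$ needed for accuracy $\epsilon$, which they call the $\epsilon$-curve, peaks at intermediate penalties.

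The purpose of this work is to compute that curve for the Gaussian model used in those experiments. Let $\Lambda=\log(ed/n)$, and let $\rho=\lambda\sqrt{n/\Lambda}$ be the normalized penalty. For small $\rho$, and above a finite-size cutoff, Theorem 4 gives three phases.

| Accuracy | Iterations $k(\epsilon)$ | Lower bound |
|---|---|---|
| $\epsilon\ge C\rho$ | $O\big(\frac n\Lambda\log\frac2\epsilon\big)$ | not studied |
| $\rho^4\le\Lambda\epsilon\le c\rho$ | $\Theta\big((n^2/(\lambda^2\epsilon))^{1/3}\big)$ | matching |
| $\Lambda\epsilon\le\rho^4$ | $O\big(\frac\Lambda{\lambda^2}\log\frac{2\rho^4}{\Lambda\epsilon}\big)$ | matching up to the logarithm |

In particular, for $C\log n/n\le\rho\le c$, RMP started at zero satisfies with high probability

$$\Delta_k\le\frac{Cn^2}{\lambda^2k^3}\exp\Big(-\frac{c\lambda^2k}{\Lambda}\Big)\qquad\text{for all }k\ge1 .\tag{3}$$

The main step is a two-sided estimate of the sublevel sets of $G$ in the $\ell_1$-geometry (Theorem 3). Theorem 5 then describes the passage from underparametrized to overparametrized models.

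### 1.1 Prior works

**Greedy methods.** The $\ell_1$-analysis of greedy coordinate descent is due to Nutini et al. (2015), and its link with matching pursuit to Locatello et al. (2018). Step (2) also appears in Song et al. (2017). Karimireddy et al. (2019) analyze a related rule for composite problems. For penalized problems without strong convexity, the guarantees for these non-accelerated methods are of order $1/k$.

**Error bounds and local rates.** Descent methods converge linearly on the LASSO, at a rate given by a Hoffman constant (Bolte et al., 2017). Better rates hold after the support is identified (Tao et al., 2016; Klopfenstein et al., 2020), or in terms of constants restricted to the trajectory (Chaudhry et al., 2026). These results do not determine the constants as functions of $(n,d,\lambda)$, nor the length of the slow phase. The explicit rates of Agarwal et al. (2012) require a sparse or nearly sparse signal and $\lambda\gtrsim\sqrt{\log d/n}$, which lies above our range. The relation between growth, path length and complexity used in Section 2 is classical (Bolte et al., 2017).

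**Random problems.** The description of the Gaussian LASSO by soft-thresholding comes from Bayati and Montanari (2012), who also control the nearly active columns of the design; see also Miolane and Montanari (2021). Their constants are not tracked as $\rho\to0$. We use instead the joint density of the estimator and its subgradient, an idea of Zhou (2014). We combine it with a conditioning of Kac–Rice type, as in Asgari et al. (2025). Our lower bound solves a perceptron problem by Gordon's inequality, as in Stojnic (2013). Cubic growth around an optimum was predicted for random matchings and tours by Aldous and Percus (2003).

### 1.2 Assumptions

**Optimization framework.** We take $\lambda>0$, fix a minimizer $\alpha_\star$ of (1), and allow any choice of minimizer in (2). We define

$$R(\epsilon)=\max\{\|\alpha-\alpha_\star\|_1:\ G(\alpha)\le G_\star+\epsilon\},\qquad \gamma_{\mathcal P}(y)=\inf\{\|\alpha\|_1:\ P\alpha=y\},$$

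and $\mu=\frac1n\min_{\|u\|_2=1}\|P^\top u\|_\infty^2$. Then $\|\nabla F(\alpha)\|_\infty^2\ge2\mu F(\alpha)$ for all $\alpha$.

**Random data.** From Section 3 on, $P$ has independent $\mathcal N(0,1)$ entries and $y=P\alpha^\natural+\xi$. The noise $\xi\sim\mathcal N(0,I_n)$ is independent of $P$, and $\alpha^\natural$ is deterministic with $\|\alpha^\natural\|_2\le M$, where $M\ge1$. Other noise levels follow by scaling. Almost surely, $\alpha_\star$ is unique and its active columns are linearly independent (Tibshirani, 2013). We call the model *overparametrized* if $(1+1/M)n\le d\le e^n$.

Positive constants $c,C$ depend only on $M$, and $a\asymp b$ means $cb\le a\le Cb$. The constant $\delta_0$ is chosen small enough, then $A$ large enough, both in terms of $M$. We assume that $n$ is large enough in terms of $M$.

## 2 Convergence guarantees for an arbitrary design

We first relate the speed of RMP to the radius $R$, in both directions.

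**Lemma 1.** *For every $k$ and every $t\in[0,1]$,*

$$\Delta_k-\Delta_{k+1}\ge\tfrac L2\|\alpha_{k+1}-\alpha_k\|_1^2,\tag{4}$$

$$\Delta_k-\Delta_{k+1}\ge\tfrac1{2L}(\|\nabla F(\alpha_k)\|_\infty-\lambda)_+^2,\tag{5}$$

$$\Delta_{k+1}\le(1-t)\Delta_k+\tfrac{Lt^2}2\|\alpha_k-\alpha_\star\|_1^2 .\tag{6}$$

*If $0<\epsilon<\epsilon'$ and $R(\epsilon')\ge2R(\epsilon)$, there is a start with $\Delta_0=\epsilon'$ from which accuracy $\epsilon$ requires at least $LR(\epsilon)^2/(2\epsilon')$ iterations.*

**Proof.** Let $\phi(h)=\langle\nabla F(\alpha_k),h\rangle+\lambda\|\alpha_k+h\|_1-\lambda\|\alpha_k\|_1$. This function is convex and vanishes at $0$. The step $h_k=\alpha_{k+1}-\alpha_k$ minimizes $\phi+\frac L2\|\cdot\|_1^2$, and by smoothness the minimum is at least $\Delta_{k+1}-\Delta_k$.

Comparing $h_k$ with $th_k$ and letting $t\uparrow1$ gives $\phi(h_k)\le-L\|h_k\|_1^2$, hence (4). The bound $\phi(h)\le\langle\nabla F(\alpha_k),h\rangle+\lambda\|h\|_1$ gives (5). Taking $h=t(\alpha_\star-\alpha_k)$ gives (6), as in Moucer et al. (2024).

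Now start from a point attaining $R(\epsilon')$. If $\Delta_k\le\epsilon$, the Cauchy–Schwarz inequality and (4) give $R(\epsilon)\le\|\alpha_k-\alpha_0\|_1\le\sqrt{2k\epsilon'/L}$. ∎

The next result describes the first linear phase. It also replaces $\mathcal R_{\alpha_0}$ by a radius that does not depend on $\lambda$.

**Proposition 2.** *Let $P$ have rank $n$, and set $\mathcal R=\|\alpha_0\|_1+11\sqrt{F(\alpha_0)/\mu}$. For all $\lambda>0$ and $k\ge1$,*

$$\Delta_k\le\min\Big\{e^{-k\mu/(4L)}F(\alpha_0)+\lambda\mathcal R,\ \frac{8L\mathcal R^2}k\Big\}.$$

**Proof.** Write $F_k=F(\alpha_k)$, $g_k=\|\nabla F(\alpha_k)\|_\infty$ and $D_k=\Delta_k-\Delta_{k+1}$. Let $k_1$ be the first index with $g_k<5\lambda$. It is finite by (5).

For $k<k_1$, (5) gives $\sqrt{2LD_k}\ge0.8g_k$. Then (4) gives $\|h_k\|_1\le2.5D_k/g_k\le D_k/(2\lambda)$. Therefore

$$F_k-F_{k+1}\ge\frac{D_k}2\ge\frac{\mu F_k}{4L},\qquad\|h_k\|_1\le\frac{5(F_k-F_{k+1})}{\sqrt{2\mu F_k}}\le\frac{10(\sqrt{F_k}-\sqrt{F_{k+1}})}{\sqrt{2\mu}} .$$

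So $\|\alpha_k\|_1\le\|\alpha_0\|_1+10\sqrt{F_0/(2\mu)}$ for $k\le k_1$. Moreover,

$$F_{k_1}\le\min\{F_0,\ 25\lambda^2/(2\mu)\}\le5\lambda\sqrt{F_0/(2\mu)} .$$

Thus $G(\alpha_k)\le\lambda\mathcal R$ for all $k\ge k_1$. This proves the first bound, and shows that $\alpha_\star$ and all iterates have $\ell_1$-norm at most $\mathcal R$. The second bound follows by induction from (6) with $t=2/(k+2)$. ∎

## 3 A transition phase for the Gaussian LASSO

### 3.1 Sublevel sets in the $\ell_1$-geometry

Recall that $\rho=\lambda\sqrt{n/\Lambda}$, and define

$$\delta(\epsilon)=\max\{\rho,\ (\Lambda\epsilon/\rho)^{1/3}\}.$$

**Theorem 3.** *In the overparametrized model, fix $\lambda$ with $\rho\le\delta_0$. With probability at least $1-n^{-10}$,*

$$L\asymp1,\qquad F(0)\asymp1,\qquad\mu\ge c\Lambda/n,\qquad\gamma_{\mathcal P}(y)\asymp\sqrt{n/\Lambda},\tag{7}$$

*and, for all $\epsilon>0$ such that $A\log n/n\le\delta(\epsilon)\le\delta_0$,*

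$$R(\epsilon)^2\asymp\frac{n\,\epsilon}{\rho\,\delta(\epsilon)} .\tag{8}$$

**Proof.** See Appendix C. ∎

In other words, at $\ell_1$-distance $\eta\sqrt{n/\Lambda}$ from $\alpha_\star$, the smallest gap is of order $(\rho^2\eta^2+\rho\eta^3)/\Lambda$. The quadratic term reflects the conditioning of the active columns, of which there are $n-\Theta(n\rho)$.

The cubic term comes from the kernel of $P$. About $n\eta$ inactive atoms have normalized slack below $\eta$. Giving them coefficients of relative size $\eta$ costs $\eta^3$, and it allows all the active coefficients to move by a relative amount $\eta$.

The bound on $\mu$ in (7) is classical. It shows that the estimate $\mu\approx1/n$ of Moucer et al. (2024, Proposition 9) misses a logarithmic factor when $d/n\to\infty$. We do not use that estimate.

### 3.2 A transition phase depending on $\lambda$

Call $\alpha_0$ *admissible* if $F(\alpha_0)\le F(0)$ and $\|\alpha_0\|_1\le2\gamma_{\mathcal P}(y)$. This set contains $0$ and does not depend on $\lambda$. Let $k(\epsilon)$ be the largest number of iterations needed to reach $\Delta_k\le\epsilon$ from an admissible start.

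**Theorem 4.** *There is $\delta_1>0$, depending only on $M$, with the following property. In the overparametrized model, fix $\lambda$ with $\rho\le\delta_1$. With probability at least $1-n^{-10}$, the following hold for all $\epsilon\in(0,1]$.*

1. *We have $k(\epsilon)\le Cn/(\Lambda\epsilon)$. If $\epsilon\ge C\rho$, then $k(\epsilon)\le C\frac n\Lambda\log\frac2\epsilon$.*

2. *If $\rho^4\le\Lambda\epsilon\le\delta_1^3\rho$ and $\delta(\epsilon)\ge A\log n/n$, then*
$$k(\epsilon)\asymp\Big(\frac{n^2}{\lambda^2\epsilon}\Big)^{1/3}.$$

3. *If $\Lambda\epsilon\le\rho^4$ and $\rho\ge A\log n/n$, then*
$$\frac{c\Lambda}{\lambda^2}\le k(\epsilon)\le\frac{C\Lambda}{\lambda^2}\log\frac{2\rho^4}{\Lambda\epsilon}.$$

*If $\rho\ge A\log n/n$, then on the same event (3) holds from every admissible start.*

**Proof.** We work on the event of Theorem 3. An admissible start has $\mathcal R\le C\sqrt{n/\Lambda}$, so $\lambda\mathcal R\le C\rho$. Item 1 follows from Proposition 2.

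*Upper bounds.* By item 1, the accuracy $\epsilon_0=\delta_0^3\rho/\Lambda$ is reached within $Cn/\rho$ iterations. While $\epsilon<\Delta_k\le\epsilon_0$, we use (8) in (6) with $t=c\rho\delta(\Delta_k)/n$, and obtain

$$\Delta_{k+1}\le\big(1-c\rho\,\delta(\Delta_k)/n\big)\Delta_k .$$

The gap therefore spends at most $Cn/(\rho\,\delta(2^i\epsilon))$ of these iterations in $(2^i\epsilon,2^{i+1}\epsilon]$. The terms with $2^i\Lambda\epsilon\le\rho^4$ equal $Cn/\rho^2=C\Lambda/\lambda^2$. The other terms equal $C(n^2/(\lambda^22^i\epsilon))^{1/3}$ and decrease geometrically. Summing over $i\ge0$ gives both upper bounds.

*Lower bounds.* Let $\epsilon'=C_\star\epsilon$ with $C_\star>1$, so that $\delta(\epsilon')\le C_\star^{1/3}\delta(\epsilon)$. Take $\delta_1=\delta_0C_\star^{-1/3}$. By (8), we have $R(\epsilon')^2\ge cC_\star^{2/3}R(\epsilon)^2\ge4R(\epsilon)^2$ when the constant $C_\star$ is large. Lemma 1 then provides a start that needs $cn/(\rho\,\delta(\epsilon))$ iterations.

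By (7), this start satisfies

$$G(\alpha_0)\le\lambda\gamma_{\mathcal P}(y)+\delta_0^3\rho\le2\lambda\gamma_{\mathcal P}(y)\le F(0),$$

so it is admissible.

Finally, (3) follows from item 1 for $k\le Cn/\rho$, from item 2 for $Cn/\rho\le k\le Cn/\rho^2$, and from item 3 for larger $k$. ∎

At a fixed small accuracy, the $\epsilon$-curve is at most logarithmic in $1/\epsilon$ for $\rho\le c\epsilon$. It reaches its maximal order $n/(\Lambda\epsilon)$ at $\rho\asymp\Lambda\epsilon$, and then decays like $\lambda^{-2/3}$. Adding features improves the guarantee for the first phase, leaves the cubic rate unchanged, and slows down the last phase.

The lower bounds use the algorithm only through (4). By the same proof, (4) holds for a proximal step of size $1/L$ on any single coordinate. Hence no rule for selecting the coordinate, whether greedy, cyclic or random, improves on item 2 by more than a constant.

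### 3.3 From underparametrized to overparametrized models

We now let $d$ cross $n$. Set $\ell=\lambda\sqrt n$ and $\kappa=|d/n-1|+\ell^{2/3}$, and define

$$\varrho=\kappa\quad\text{if }d\le n,\qquad\varrho=\ell/\sqrt\kappa\quad\text{if }d>n .$$

**Theorem 5.** *Let $n/2\le d\le2n$ and $A\log n/n\le\ell\le\delta_0$. With probability at least $1-n^{-10}$:*

- *from every start, $\Delta_{k+1}\le(1-c\varrho^2/n)\Delta_k$ for all large $k$;*
- *from some starts arbitrarily close to $\alpha_\star$, dividing the gap by $9$ takes at least $cn/\varrho^2$ iterations.*

**Proof.** See Appendix D. ∎

The transition takes place in the window $|d/n-1|\lesssim\ell^{2/3}$. The quantity $\varrho^2$ is of order $(1-d/n)^2$ below this window, $\ell^{4/3}$ inside it, and $\ell^2/(d/n-1)$ above it. Unlike the rate for least squares, the final rate for the LASSO does not recover beyond $d=n$.

## Conclusion and future works

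For Gaussian designs, the slow phase of RMP follows a $1/k^3$ law, and the final linear rate is explicit in $(n,d,\lambda)$ up to constants.

Our lower bounds concern the worst admissible start, and we do not prove them for $\alpha_0=0$. We also leave open the necessity of the logarithm in item 3, the sharpness of item 1 for $\Lambda\epsilon\gg\rho$, the range $\delta(\epsilon)<A\log n/n$, and non-Gaussian designs.

## Appendix

| Appendix | Content |
|---|---|
| A | Gaussian inequalities and a priori bounds |
| B | Law of the solution, and of the design given the solution |
| C | Upper and lower bounds on the sublevel sets (Theorem 3) |
| D | The final rate across $d=n$ (Theorem 5) |

## A Mathematical tools

Below, $g$ and $\Gamma\in\mathbb R^{N\times p}$ are standard Gaussian, and $\varphi$ is the standard Gaussian density in any dimension. We write $\omega(K)=\mathbb E\max_{x\in K}\langle g,x\rangle$ for the Gaussian width. Unmarked norms are Euclidean or operator norms. We often use $\omega(\mathbb S^{N-1})\ge\sqrt{N-1}$ and, for scalar $g$ and $t\ge0$, $\mathbb E(|g|-t)_+^2\le e^{-t^2/2}$.

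**(T1)** (Gordon, 1988, with Gaussian concentration.) Let $\mathcal U\subset\mathbb S^{p-1}$ and $\mathcal V\subset\mathbb S^{N-1}$ be compact, and let $\psi$ be continuous. With probability at least $1-e^{-t^2/2}$,

$$\min_{\nu\in\mathcal U}\max_{\zeta\in\mathcal V}\{\langle\zeta,\Gamma\nu\rangle+\psi(\nu)\}\ge\omega(\mathcal V)-\mathbb E\max_{\nu\in\mathcal U}\{\langle g,\nu\rangle-\psi(\nu)\}-t .$$

**(T2)** (Chevet's inequality with concentration; Vershynin, 2018, Section 8.7.) Let $Q$ be a fixed matrix and $K$ a compact subset of the centered ball of radius $a$. With probability at least $1-e^{-t^2/2}$,

$$\max_{x\in K}\|Q\Gamma x\|\le C\|Q\|\,\omega(K)+Ca\|Q\|_F+ta\|Q\| .$$

**(T3)** Let $N\ge p$, and order singular values decreasingly.

- All singular values of $\Gamma$ lie within $\sqrt p+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2018, Section 7.3).
- If $p\ge2$ and $j=N-p\ge4$, the pseudoinverse satisfies $\|\Gamma^+\|\le C\sqrt N/j$ and $\|\Gamma^+\|_F\le C\sqrt{N/j}$, with probability at least $1-Ce^{-j}$ (Halko et al., 2011, Proposition 10.4).
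- If $N=p$ and $1\le j\le N/2$, then $\sigma_{N-j}(\Gamma)\le Cj/\sqrt N$, with probability at least $1-Ce^{-cj^2}$ (Szarek, 1991).

**(T4)** If $d\ge2n$, then with probability at least $1-e^{-cn}$ we have $\gamma_{\mathcal P}(x)\le C\|x\|/\sqrt\Lambda$ for all $x$ (Foucart and Rauhut, 2013, Theorem 11.19). By duality, this is equivalent to $\mu\ge c\Lambda/n$.

**Lemma 6.** *Let $d\le e^n$. With probability at least $1-Ce^{-cn}$, we have $L\asymp1$ and $F(0)\asymp1$. In the overparametrized model, we also have $\mu\ge c\Lambda/n$, $\|\alpha_\star\|_1\le\gamma_{\mathcal P}(y)\le C\sqrt{n/\Lambda}$ and $\|\alpha_\star\|_2\le C$.*

**Proof.** The first two claims follow from the concentration of Gaussian norms. The bounds on $\mu$ and $\gamma_{\mathcal P}$ follow from (T4) if $d\ge2n$, and from $\|P^\top u\|_\infty\ge\|P^\top u\|/\sqrt d$ and (T3) otherwise. Also, $\lambda\|\alpha_\star\|_1\le G_\star\le\lambda\gamma_{\mathcal P}(y)$.

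Apply (T1) to $P$ on the full spheres, with $\psi=2\sqrt\Lambda\|\cdot\|_1$. The expectation is at most $(de^{-2\Lambda})^{1/2}\le\sqrt n/e$. Hence $\frac12\sqrt n\|\alpha\|\le\|P\alpha\|+2\sqrt\Lambda\|\alpha\|_1$ for all $\alpha$. We conclude with $\|P\alpha_\star\|\le2\|y\|$. ∎

## B The solution and the design

### B.1 A change of variables

Let $S$ be the support of $\alpha_\star$, let $s=|S|$, and let $r=y-P\alpha_\star$. Define

$$\beta=\|r\|,\qquad u=\frac r\beta,\qquad\vartheta=\frac{n\lambda}\beta,\qquad q=P^\top u,\qquad v=\frac q\vartheta .$$

Optimality means that $v\in\partial\|\alpha_\star\|_1$. Set also

$$w=\alpha_\star-\alpha^\natural,\qquad\tau^2=1+\|w\|^2,\qquad\Sigma=(I+ww^\top)^{-1}.$$

Let $O_u$ be an orthonormal basis of $u^\perp$, chosen measurably, and let $Z=O_u^\top P\in\mathbb R^{(n-1)\times d}$. Then

$$\|Px\|^2=\vartheta^2\langle v,x\rangle^2+\|Zx\|^2 .\tag{9}$$

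Let $\bar\tau$ be the largest integer power of $1+1/n$ not exceeding $\tau$, and define

$$z=q+\frac{\sqrt n}{\bar\tau}\alpha_\star,\qquad z_0=\beta+\langle q,w\rangle-\frac{\sqrt n}{\bar\tau},\qquad m=\frac{\sqrt n\beta}{\bar\tau}=\frac{n^{3/2}\lambda}{\vartheta\bar\tau}.$$

The vector $q$ is the projection of $z$ onto $[-\vartheta,\vartheta]^d$. So $(\bar\tau,\vartheta,z)$ determines $\Theta=(\alpha_\star,v,\beta)$, and $S=\{j:|z_j|>\vartheta\}$.

**Lemma 7.**

*(a) Given $\Theta$, any event $E$ concerning $Z$ has probability at most $n\,\mathbb Q(E)^{1/2}$, where under $\mathbb Q$ the rows of $Z$ are independent $\mathcal N(0,\Sigma)$.*

*(b) On $\{\tau\le n^2,\ 1/n\le\vartheta\le n\}$, the density of $(\bar\tau,\log\vartheta,z)$, for counting measure times Lebesgue measure, is at most*

$$Cn^9\ \varphi\big(z-\sqrt n\,\alpha^\natural/\bar\tau\big)\ \varphi(z_0)\ \frac{e^{-m}m^{n-s}}{(n-s)!}\,\mathbf 1_{s\le n} .\tag{10}$$

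**Proof.** Fix $S$ and the sign vector $\sigma$ of $\alpha_{\star,S}$. For fixed $P$, write $y=P_S\alpha_S+r$, with $r$ in the affine space $\{P_S^\top r=n\lambda\sigma\}$. This has Jacobian $\det(P_S^\top P_S)^{1/2}$.

By the coarea formula, we may integrate over $r\in\mathbb R^n$ outside, and over each active column on the hyperplane $\{P_{:,j}^\top r=n\lambda\sigma_j\}$ inside. This contributes a further factor $\det(P_S^\top P_S)^{1/2}\beta^{-s}$.

Now use $dr=\beta^{n-1}d\beta\,du$ and $\xi=Pw+\beta u$, and integrate out $u$. The density of $(\alpha_S,q_{S^c},\beta,Z)$ is

$$|\mathbb S^{n-1}|\,\beta^{n-1-s}\,\varphi(q)\,\varphi(\beta+\langle q,w\rangle)\,\varphi(Z)\,\varphi(Zw)\,\mathcal J,\qquad\mathcal J=\det(q_Sq_S^\top+Z_S^\top Z_S),$$

on the set where $\operatorname{sign}\alpha_S=\sigma$ and $\|q_{S^c}\|_\infty<\vartheta$. Moreover, $\varphi(Z)\varphi(Zw)$ equals $(2\pi\tau^2)^{-(n-1)/2}$ times the density of $\mathbb Q$.

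(a) The conditional law of $Z$ is $\mathbb Q$ weighted by $\mathcal J/\mathbb E_{\mathbb Q}\mathcal J$. After whitening and rotating the active columns,

$$\mathcal J=\det(\Sigma_{SS})\,\big(Y_s+q_S^\top\Sigma_{SS}^{-1}q_S\ Y_{s-1}\big),$$

where $Y_i$ is the Gram determinant of $i$ standard Gaussian vectors of $\mathbb R^{n-1}$. The second term is absent if $s=0$, and $Y_n=0$.

For $i<n$, $Y_i$ is a product of independent variables $\chi^2_{n-1},\dots,\chi^2_{n-i}$. Therefore

$$\mathbb EY_i=\frac{(n-1)!}{(n-1-i)!},\qquad\frac{\mathbb EY_i^2}{(\mathbb EY_i)^2}=\frac{n(n+1)}{(n-i)(n-i+1)}\le n^2 .$$

By Minkowski's inequality, $(\mathbb E_{\mathbb Q}\mathcal J^2)^{1/2}\le n\,\mathbb E_{\mathbb Q}\mathcal J$. The Cauchy–Schwarz inequality gives (a).

(b) Since $\Sigma\preceq I$ and $q_S^\top\Sigma_{SS}^{-1}q_S\le\tau^2n\vartheta^2$, we have $\mathbb E_{\mathbb Q}\mathcal J\le2n^7(n-1)!/(n-s)!$.

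Passing from $(\alpha_S,q_{S^c})$ to $z$ turns $\beta^{-s}$ into $m^{-s}$. Also, $(\beta/\tau)^{n-1}\le(m/\sqrt n)^{n-1}$. Expanding the squares gives

$$\varphi(q)\,\varphi(\beta+\langle q,w\rangle)=\varphi\big(z-\sqrt n\,\alpha^\natural/\bar\tau\big)\,\varphi(z_0)\,e^{n\tau^2/(2\bar\tau^2)-m},$$

where $n\tau^2/(2\bar\tau^2)\le n/2+2$. By Stirling's formula,

$$|\mathbb S^{n-1}|\,(2\pi n)^{-(n-1)/2}\,(n-1)!\,e^{n/2}\le C\sqrt n .$$

The remaining powers of $m$ give $m^{n-s}/m$. Finally, $d\beta/m=\bar\tau n^{-1/2}\,|d\log\vartheta|$ with $\bar\tau\le n^2$. Multiplying these bounds gives (10). ∎

We use (b) as follows. Fix $(\bar\tau,\vartheta)$ and draw $z\sim\mathcal N(\sqrt n\,\alpha^\natural/\bar\tau,I)$. Call an event *negligible* if its probability, weighted by the factor $\varphi(z_0)$ and the Poisson factor in (10), is at most $n^{-25}$.

The pairs $(\bar\tau,\log\vartheta)$ have total measure $O(n\log^2n)$. So an event that is negligible for every pair contributes probability at most $n^{-14}$ for the LASSO. In particular, we may assume that

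$$|z_0|\le C\sqrt{\log n},\qquad m/2-C\log n\le n-s\le2m+C\log n .\tag{11}$$

In the settings of Theorems 3 and 5, the condition $\vartheta\le n$ holds on the event of Lemma 6. Indeed, $\vartheta=|P_{:,j}^\top u|$ for $j\in S$, and $\vartheta=n\lambda/\|y\|$ if $S$ is empty.

### B.2 Counting atoms with a small margin

Define the margins

$$b_j=\sqrt{n\Lambda}\,|\alpha_{\star,j}|\quad(j\in S),\qquad b_j=\Lambda(1-|v_j|)\quad(j\notin S).$$

Let $\mathcal I=\{j:|\alpha_j^\natural|\le4M/\sqrt n\}$. Its complement has at most $n/16$ elements.

**Lemma 8.** *In the setting of Theorem 3, there is $t_n\asymp\log n/n$ such that, with probability at least $1-n^{-12}$, we have $\tau\le C$ and the following.*

- **(M1)** *$cn\rho-C\log n\le n-s\le Cn\rho+C\log n\le n/2$.*
- **(M2)** *For all $t\ge t_n$, at most $Cnte^{Ct}$ indices have $b_j\le t$.*
- **(M3)** *For $t_n\le t\le c$, each of $S\cap\mathcal I$ and $S^c$ contains at least $cnt$ indices with $b_j\le t$.*

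**Proof.** By Lemma 6 and $\vartheta\ge\|P^\top u\|_\infty$, it suffices to consider pairs with $\bar\tau\le C$ and $\vartheta\ge c\sqrt\Lambda$. Then $m=n\rho\sqrt\Lambda/(\vartheta\bar\tau)\le Cn\rho$, and (11) gives $n/2\le s\le n$.

Let $f_j$ and $\bar F_j$ be the density and the tail function of $|z_j|$. We may assume that $n/4\le\sum_j\bar F_j(\vartheta)\le2n$. Otherwise, by Chernoff's bound, the event $n/2\le s\le n$ is itself negligible. Since $|\mathbb Ez_j|\le4M$ on $\mathcal I$,

$$n/8\le\sum_{j\in\mathcal I}\bar F_j(\vartheta)\le d\,\mathbb P(|g|>\vartheta-4M).\tag{12}$$

Hence $\vartheta\asymp\sqrt\Lambda$ and $m\asymp n\rho$, which proves (M1).

The hazard rate $\varphi(x)/\mathbb P(g>x)$ is at most $1+x_+$ on $\mathbb R$, and at least $c(1+x_+)$ on $[-4M,\infty)$. For $x\ge0$, it follows that

$$f_j(x)\le2(1+x)\bar F_j(x)\ \text{ for all }j,\qquad f_j(x)\ge c(1+x)\bar F_j(x)\ \text{ for }j\in\mathcal I .$$

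The first inequality gives $|\log\bar F_j(\vartheta+a/\vartheta)-\log\bar F_j(\vartheta)|\le C|a|$ for $-\vartheta^2\le a\le1$.

Consider the independent variables $a_j=\vartheta(|z_j|-\vartheta)$. By these bounds, the sum of their densities is at most $Cne^{C|a|}$ for $a\le1$. The sum over $\mathcal I$ is at least $cn$ for $|a|\le c$. Moreover, $b_j\asymp|a_j|$, and $j\in S$ exactly when $a_j>0$.

Apply Chernoff's bound at the $O(\log n)$ values $t=2^it_n\le2\Lambda$, where $t_n$ is a large multiple of $\log n/n$. For active indices and $t\ge c$, use $s\le n$ instead. Since inactive margins never exceed $\Lambda$, monotonicity in $t$ gives (M2) and (M3). ∎

Summing (M2) over the shells $(i-1)t\le b_j\le it$, $i\ge1$, gives

$$\sum_je^{-b_j^2/(4t^2)}\le Cnt\qquad(t_n\le t\le1).\tag{13}$$

## C Proof of Theorem 3

By (M1) and (M2), at least $n/4$ active indices have $b_j\ge c$. So $\gamma_{\mathcal P}(y)\ge\|\alpha_\star\|_1\ge c\sqrt{n/\Lambda}$. Together with Lemma 6, this proves (7).

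Fix $\Theta$ satisfying the conclusions of Lemma 8, and change the signs of coordinates so that $v\ge0$. Write $\alpha=\alpha_\star+x/\sqrt{n\Lambda}$ and $\mathcal G(x)=\Lambda(G(\alpha)-G_\star)$. The identity

$$G(\alpha)-G_\star=\tfrac1{2n}\|P(\alpha-\alpha_\star)\|^2+\lambda(\|\alpha\|_1-\langle v,\alpha\rangle)$$

gives

$$\mathcal G(x)\ge\frac{\|Px\|^2}{2n^2}+\frac\rho nD(x),\qquad D(x)=\sum_{j\notin S}b_j|x_j|+\sum_{j\in S}(b_j+x_j)_- .\tag{14}$$

Equality holds if $x_j\ge0$ off $S$ and $x_j\ge-b_j$ on $S$.

Put $\delta=\delta(\epsilon)$ and define $\eta>0$ by $\Lambda\epsilon=\rho\delta\eta^2$. Then (8) is equivalent to

$$\max\{\|x\|_1:\ \mathcal G(x)\le\rho\delta\eta^2\}\asymp n\eta .\tag{15}$$

There are two cases.

- In the *quadratic case*, $\delta=\rho$. We treat all $\eta\in(0,\rho]$ at once.
- In the *cubic case*, $\eta=\delta\ge\rho$. We treat one value of $\delta$.

In each case we prove (15) with $\mathbb Q$-probability at least $1-Ce^{-cn\delta}$. This suffices. Since $R$ is monotone, the cubic case is needed only on a geometric grid of $O(\log n)$ values, including the endpoints. Since $n\delta\ge A\log n$, Lemma 7(a) and a union bound then give the theorem.

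### C.1 Upper bound

By (9) and (14), every $x$ in the sublevel set satisfies

$$\|Zx\|\le2n\delta\eta,\qquad D(x)\le n\delta^2\eta .\tag{16}$$

We show that (16) implies $\|x\|_1\le Cn\eta$.

**Splitting the coordinates.** Let $B=\emptyset$ in the quadratic case, and $B=\{j\in S\cap\mathcal I:b_j\le\delta\}$ in the cubic case. Put $J=S\setminus B$ and $N=n-1-|J|$. By Lemma 8,

$$N\asymp n\delta,\qquad|B|\le N+1,\qquad\|w_B\|^2\le C|B|/n\le0.1 .$$

Gaussian regression gives $Z_{J^c}=Z_JH+Z'$, where $H=\Sigma_{JJ}^{-1}\Sigma_{JJ^c}$ has norm at most $\tau^2$. The matrix $Z'$ is independent of $Z_J$, and its rows have covariance $\Sigma'=(I+w_{J^c}w_{J^c}^\top)^{-1}$. With $x'=x_{J^c}$,

$$Zx=Z_J(x_J+Hx')+Z'x' .\tag{17}$$

Write $|x'|=\|\Sigma'^{1/2}x'\|$. Then $\|x'\|\le\tau|x'|$. The Cauchy–Schwarz inequality also gives $\|x_B\|^2\le(1+\|w_B\|^2)|x'|^2\le1.1|x'|^2$.

For a constant $C_1$ chosen below, define

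$$a=C_1\sqrt{n\delta}\,\eta,\qquad K=\{x':\ D(x')\le n\delta^2\eta,\ |x'|\le a\},$$

where $D(x')$ is computed with $x_J=0$. The set $K$ is convex and contains $0$. In the quadratic case it is $\eta$ times a fixed set, so the events below do not depend on $\eta$.

**The width of $K$.** Let $t=c_1\delta$ for a small constant $c_1$. For $j\notin S$, put $\hat g_j=(|g_j|-b_j/t)_+$. For $j\in B$, put $\hat g_j=(g_j)_++(-g_j-1/t)_+$. Checking the signs of $g_j$ and $x_j$ gives

$$g_jx_j\le\hat g_j|x_j|+\frac{b_j|x_j|}t\quad(j\notin S),\qquad g_jx_j\le\hat g_j|x_j|+|g_j|b_j+\frac{(b_j+x_j)_-}t\quad(j\in B).$$

On $B$ we have $\mathbb E\hat g_j^2\le0.55$. By (13), $\sum_{j\notin S}\mathbb E\hat g_j^2\le Cnt$. Since $\Sigma'\preceq I$, Jensen's inequality gives $\omega(\Sigma'^{1/2}K)\le\omega(K)$. Thus

$$\omega(\Sigma'^{1/2}K)\le a\big(\sqrt{0.605|B|}+C\sqrt{nt}\big)+|B|\delta+\frac{n\delta^2\eta}t\le0.8\,a\sqrt N+Cn\delta\eta\le0.85\,a\sqrt N .\tag{18}$$

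Here we first take $c_1$ small, then $C_1$ large. We also used that $\eta=\delta$ when $B\ne\emptyset$.

**Coordinates outside $J$.** Condition on $Z_J$. Let $\Pi$ be the projection onto the orthogonal complement of its range, which has dimension $N$. By (T1) and (18), with probability at least $1-e^{-cN}$, every $x'\in K$ with $|x'|=a$ satisfies

$$\|\Pi Z'x'\|\ge a\sqrt N/20>2n\delta\eta,$$

provided $C_1$ is large.

Suppose that some $x$ satisfying (16) had $|x'|\ge a$. Multiplying it by $a/|x'|$ preserves (16). This contradicts the last display, because $\Pi Z'x'=\Pi Zx$. Hence (16) implies $x'\in K$.

**Coordinates in $J$.** By (T3) and $\tau\le C$, we have $\|Z_J^+\|\le C\sqrt n/N$ and $\|Z_J^+\|_F\le C\sqrt{n/N}$. By (T2) with deviation $\sqrt N$, and by (18),

$$\max_{x'\in K}\|Z_J^+Z'x'\|\le Ca\sqrt{n/N}.$$

Equation (17) now yields

$$\|x\|\le\|Z_J^+\|\,\|Zx\|+Ca\sqrt{n/N}+C\|x'\|\le C\sqrt n\,\eta .$$

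By (M2), at most $Cn$ indices are active or have $b_j\le1$. The other indices contribute at most $D(x)$ to $\|x\|_1$. Therefore $\|x\|_1\le C\sqrt n\|x\|+D(x)\le Cn\eta$.

### C.2 Lower bound

We construct a long vector that is almost in the kernel of $P$ and changes no sign.

**A subspace of flat directions.** Let $p=\lceil C_2n\delta\rceil$, with $C_2\ge1$ large enough that $p\ge10(n-s)$. For small $\delta_0$, we have $p\le n/1000$. We choose new index sets $B\subset T$.

- In the cubic case, $B$ consists of $p+n-1-s$ inactive indices with $b_j\le C\delta$, which exist by (M3). We set $T=S\cup B$, so that $|T|=n-1+p$.
- In the quadratic case, $T=S$ and $B$ is any subset of size $p$. Here $s\le n-1$ by (M1).

In both cases, $p-1\le|B|\le1.1p$.

Write $Z_T=W\Sigma_{TT}^{1/2}$ with $W$ standard Gaussian. Let $E$ be spanned by the eigenvectors of $W^\top W$ for its $p$ smallest eigenvalues. By rotational invariance, $E$ is a uniformly distributed $p$-dimensional subspace of $\mathbb R^T$. Put $V=\Sigma_{TT}^{-1/2}E$.

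In the cubic case, $Zx=0$ on $V$. In the quadratic case, complete $W$ to an $n\times n$ Gaussian matrix. Interlacing and (T3) give $\sigma_{s-p+1}(W)\le C(n-s+p)/\sqrt n$, and hence

$$\|Zx\|\le C\,\frac{n-s+p}{\sqrt n}\,\|x\|\qquad(x\in V).\tag{19}$$

We have $\Sigma_{TT}^{-1}=I+\tilde w\tilde w^\top$, where $\tilde w=w_T/(1+\|w_{T^c}\|^2)^{1/2}$. So $V$ has the law of the range of $\Gamma_0+\tilde wg_0^\top$, with $\Gamma_0\in\mathbb R^{|T|\times p}$ and $g_0\in\mathbb R^p$ independent and standard Gaussian.

Let $\hat v=v_T/\|v_T\|$. Restrict this matrix to the vectors orthogonal to $g_0$ and to $\Gamma_0^\top\hat v$. These two vectors are independent of $(I-\hat v\hat v^\top)\Gamma_0$. We may therefore assume that

$$V\supset\operatorname{range}\big((I-\hat v\hat v^\top)\Gamma\big),\qquad\Gamma\in\mathbb R^{|T|\times(p-2)}\text{ standard Gaussian}.\tag{20}$$

On this range, $\|Px\|=\|Zx\|$ by (9).

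**Satisfying the sign constraints.** Let $t=c_2\delta$. Set $h_j=0.1$ on $B$, and $h_j=0.1-b_j/t$ on $T\setminus B$. Since $\mathbb E(g+0.1)_+^2<0.6$, (13) gives, for small $c_2$,

$$\mathbb E\|(g+h)_+\|^2\le0.6|B|+Cnt\le0.7p .$$

Apply (T1) to $\Gamma^\top$, with $\mathcal U$ the nonnegative unit vectors and $\psi(\nu)=-\langle h,\nu\rangle$. We have $\sqrt{p-3}-\sqrt{0.7p}\ge0.1\sqrt p$. So, with probability at least $1-e^{-cp}$,

$$\|\Gamma^\top\nu\|\ge\langle h,\nu\rangle\qquad\text{for all }\nu\ge0 .$$

Thus no hyperplane strictly separates $h+\mathbb R_+^T$ from the image of the unit ball under $\Gamma$. There is therefore $\zeta$ with $\|\zeta\|\le1$ and $\Gamma\zeta\ge h$.

With probability at least $1-Ce^{-cp}$, we also have

$$\|\Gamma^\top\hat v\|\le2\sqrt p,\qquad\|\Gamma_B\|\le3\sqrt p,\qquad\|\Gamma\|\le3\sqrt n,\qquad\min_{\|\nu\|=1}\|\Gamma\nu\|_1\ge|T|/2 .$$

Here $\Gamma_B$ denotes the rows indexed by $B$. The last bound is (T1) with $\mathcal V=\{\pm|T|^{-1/2}\}^T$. Since $\Gamma_B\zeta\ge0.1$ entrywise, $\|\zeta\|\ge1/40$.

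Set $x=t(I-\hat v\hat v^\top)\Gamma\zeta$. As $\|\hat v\|_\infty\le\sqrt{2/n}$, each entry of $\hat v\hat v^\top\Gamma\zeta$ is at most $0.1\|\zeta\|$ in absolute value. Consequently, $x_j\ge0$ on $B$ and $x_j\ge-b_j$ on $T\setminus B$. So equality holds in (14), and

$$\|x\|_1\ge cn\delta,\qquad\|x\|\le C\sqrt n\,\delta,\qquad\|x_B\|_1\le Cn\delta^2 .$$

In the cubic case, $Px=0$ and $D(x)\le C\delta\|x_B\|_1$. Hence $\mathcal G(x)\le C\rho\delta^3$. By convexity, $x/C$ belongs to the sublevel set in (15).

In the quadratic case, $D(\theta x)=0$ for $\theta\in[0,1]$, and (19) gives $\mathcal G(\theta x)\le C\theta^2\rho^4$. We take $\theta=c\eta/\rho$.

In both cases the sublevel set contains a vector of $\ell_1$-norm at least $cn\eta$. This proves (15). ∎

## D Proof of Theorem 5

Let $\mu_S=\min\{\|P_Sx\|^2/n:\|x\|_1=1\}$. The density in Appendix B shows that $|v_j|<1$ off $S$ almost surely. So the inactive coordinates are $O(\epsilon)$ on the $\epsilon$-sublevel set. If $S\ne\emptyset$, it follows that $R(\epsilon)^2/\epsilon\to2/\mu_S$ as $\epsilon\to0$.

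By (6), $\Delta_k\to0$ from every start. By Lemma 1 and $L\asymp1$, it therefore suffices to prove that $S\neq\emptyset$ and $\mu_S\asymp\varrho^2/n$.

**The size of the support.** On the event of Lemma 6, we have $\tau\le1+M+F(0)/\lambda\le n^2$ and $\vartheta\ge n\lambda/\|y\|\ge c\ell$. So Lemma 7(b) applies. We discard negligible events throughout.

If $\vartheta\ge1$, then $m\le\delta_0n$, so $s\ge n/2$ by (11). The argument leading to (12) then gives $\vartheta\le C$. Thus $c\ell\le\vartheta\le C$ in all cases. Chernoff's bound and the concentration of $\|z\|$ give

$$d-s\asymp n\vartheta,\qquad s\asymp n,\qquad\frac{\|\alpha_\star\|_1}{\bar\tau\sqrt n}=\frac1n\sum_j(|z_j|-\vartheta)_+\asymp1 .$$

Divide the definition of $z_0$ by $\bar\tau\sqrt n$. Using (11), $|\langle q,\alpha^\natural\rangle|\le C\vartheta\sqrt n$ and $\vartheta+\sqrt{\log n/n}\le C\sqrt\vartheta$, we obtain

$$\frac1{\bar\tau^2}=\frac mn+\vartheta\,\frac{\|\alpha_\star\|_1}{\bar\tau\sqrt n}+O\Big(\frac{\sqrt\vartheta}{\bar\tau}\Big).$$

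Young's inequality then gives $\bar\tau^{-2}\asymp m/n+\vartheta$. Since $\ell=(m/n)\vartheta\bar\tau$,

$$\min(m/n,\vartheta)^2\,\max(m/n,\vartheta)\asymp\ell^2 .$$

In particular $m\ge cn\ell$, so $n-s\asymp m$ by (11).

The numbers $(n-s)/n$ and $(d-s)/n$ thus satisfy the same relation, and they differ by $|d/n-1|$. The larger one is therefore of order $\kappa$, and the smaller one of order $\ell/\sqrt\kappa$. We conclude that

$$n-s\asymp n\varrho,\qquad\tau^2\le C/\varrho .$$

**The active columns.** By Lemma 7(a), we may work under $\mathbb Q$. Write $Z_S=W\Sigma_{SS}^{1/2}$ and $\Sigma_{SS}^{-1}=I+\tilde w\tilde w^\top$, where $\|\tilde w\|\le\tau$. The variable $\tilde w^\top(W^\top W)^{-1}\tilde w$ has the law of $\|\tilde w\|^2/\chi^2_{n-s}$. By (T3), with probability at least $1-Ce^{-cn\varrho}$,

$$\|Z_S^+\|^2\le\|W^+\|^2+\tilde w^\top(W^\top W)^{-1}\tilde w\le\frac C{n\varrho^2}.$$

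Since $\|x\|_1^2\le n\|x\|^2$ on $\mathbb R^S$, this gives $\mu_S\ge c\varrho^2/n$.

Conversely, (19) and (20) did not use any bound on $\tau$. We apply them with $T=S$ and $p=3$. If $n-s+2>n/2$, (19) follows from the operator norm bound in (T3) instead.

We obtain a vector $x=(I-\hat v\hat v^\top)g$ with $\|P_Sx\|\le C\sqrt n\,\varrho\|x\|$. With probability at least $1-Ce^{-cn}$, it satisfies $\|x\|\le2\sqrt s$ and $\|x\|_1\ge s/2$. Hence $\mu_S\le C\varrho^2/n$.

Since $n\varrho\ge cA\log n$, the total failure probability is at most $n^{-10}$. ∎
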